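# A fixed robust constant does not suffice to implement pure adaptive search in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust constant of Peng, Wu and Zhu is a lower bound $r$ on the fraction of its convex hull that each level set of the objective fills. When $r=1$ and there are no plateaus, pure adaptive search (PAS) can be implemented at polynomial cost. We prove that this fails for every fixed $r<1$: reproducing $6n$ iterations in dimension $n$, within total variation $1/4$, requires $n^{(1-o(1))\ln n/\ln(1/(1-r))}$ evaluations. The same bound holds for approximate minimization if a plateau may enlarge a level set by a factor $n$. For objectives whose level sets contain a known cube filling a fraction $r$ of their convex hull, we implement PAS with $n^{O(\ln n)}$ evaluations, and the two exponents agree asymptotically as $r\to1$. For general objectives, polynomial cost forces $1-r$ to be polynomially small in $n$, and a sufficiently small inverse polynomial is enough.

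**Keywords** Global optimization · Robust constant · Pure adaptive search · Oracle complexity · Convex hull

## 1 Introduction

We study random search for the problem

$$c^*=\min_{x\in X}f(x),\qquad X=[-3,3]^n, \tag{1.1}$$

where $f$ is continuous and is available through its values. Write $H_c=\{x\in X:f(x)<c\}$ for the level sets and $\mu$ for Lebesgue measure.

Pure random search [5] samples uniformly from $X$. It needs about $1/v$ points to reach a level set of relative volume $v$. Pure adaptive search [13, 22] draws $x_1$ uniformly from $X$ and then $x_{j+1}$ uniformly from $H_{f(x_j)}$. It needs only $O(\ln(1/v))$ iterations, so $O(n)$ iterations shrink the volume as much as halving every side of the domain. The central question about PAS is for which objectives its iterations can be carried out at polynomial cost.

For convex level sets, random walks give a positive answer [4, 17]. They also handle densities that are uniformly close to log-concave ones [1, 3] and star-shaped sets with a large kernel [6]. Most recently, Vempala and Wibisono [21] sampled nonconvex sets from a warm start under isoperimetry and a volume growth condition. Lower bounds are known for objectives that are close to convex in the supremum norm [18, 19].

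Peng, Wu and Zhu [14], building on Zheng's robust analysis [23], proposed to measure nonconvexity by volume. They require

$$R(f,c)=\frac{\mu(H_c)}{\mu(\operatorname{clco}H_c)}\ge r\qquad\text{for all }c, \tag{1.2}$$

where clco denotes the closed convex hull. A uniform sample from the hull then improves on the level $c$ with probability at least $r$. Their one-dimensional experiments show a cost that grows as a small power of $1/r$. It is therefore natural to hope that a fixed $r$, say $r=0.99$, retains the polynomial cost of the convex case.

We show that it does not. For fixed $r\in(0,1)$, any method that reproduces $6n$ iterations of PAS within total variation $1/4$ needs at least

$$\exp\left((1-o(1))\,\frac{\ln^2 n}{\ln\frac1{1-r}}\right) \tag{1.3}$$

evaluations, even on objectives without plateaus. If a plateau may enlarge a level set by a factor $n$, then (1.3) also bounds the cost of approximate minimization by any method. Without plateaus, minimization has no cost bound of the form $g(r)\,n^{O(1)}$. We know of no earlier superpolynomial lower bound at a fixed robust constant.

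The hard examples are a cube with a small box attached along one of its faces. Attaching pieces to a polytope to defeat an algorithm is an idea used in convexity testing [16], and the indistinguishability argument is classical [12]. What matters here is that the relative volume added to the convex hull stays bounded, however large the codimension of the face.

We also prove a converse, valid for every convex body that contains a cube. It shows that (1.3) has the right order on a class containing the hard examples for PAS, with the right constant as $r\to1$. For general objectives our upper bound is weaker, and requires $1-r$ to be below a fixed inverse polynomial. We do not decide whether minimization alone, at fixed $r$ and without plateaus, has polynomial cost.

Section 2 contains the definitions and the geometric results. Section 3 proves the lower bounds. Section 4 gives two implementations of PAS and compares the bounds. Section 5 concludes.

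## 2 The robust constant around a cube

As in [14], we put $R(f,c)=1$ when $H_c$ is empty. Throughout, $Q=[-1,1]^n$.

**Definition 2.1** For $0<r\le1$ and $J\ge1$, the class $\mathcal F_n(r,J)$ consists of the continuous functions on $X$ that satisfy (1.2) and

$$\mu(\{f\le c\})\le J\,\mu(\{f<c\})\qquad\text{for all }c. \tag{2.1}$$

Thus $J=1$ means that there are no plateaus. Some restriction of this kind is needed even when $r=1$, because a function may be constant outside a tiny ball.

**Definition 2.2** A function $f\in\mathcal F_n(r,1)$ has a *cubical well* if

$$\operatorname{int}(cQ)\subset H_c\quad\text{and}\quad \mu(cQ)\ge r\,\mu(\operatorname{clco}H_c)\qquad\text{for }0<c\le3 .$$

These functions form the class $\mathcal W_n(r)$. Nothing else is assumed about the part of $H_c$ outside $cQ$.

**Definition 2.3** A randomized algorithm *implements $N$ iterations of PAS with accuracy $\delta$ and cost $T$* on a class if the following holds for every $f$ in the class. The algorithm makes at most $T$ adaptive evaluations and returns $N$ points, whose joint law is within total variation $\delta$ of that of the PAS iterates $(x_1,\dots,x_N)$.

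**Example 2.1** Let $0<h\le1$, and let $S\subset\{1,\dots,n\}$ have $k\ge1$ elements. Put

$$B_S=[1,1+2h]^S\times[-1,1]^{S^c},\qquad K_S=\operatorname{clco}(Q\cup B_S).$$

Then $K_S\subset X$ and $\mu(B_S)=h^k\mu(Q)$. The boxes $B_S$ have pairwise disjoint interiors.

The next formula is an instance of the orthant decomposition for anti-blocking bodies [2]. We include the short calculation.

**Lemma 2.1** $\mu(K_S)=(1+h+\dots+h^k)\,\mu(Q)$.

*Proof* The coordinates outside $S$ contribute the factor $2^{n-k}$. In the others, substitute $y_i=(x_i-1)/2$. The convex hull of $[-1,0]^k$ and $[0,h]^k$ is

$$\{y:\ \max_i y_i^-+h^{-1}\max_i y_i^+\le1\}.$$

Indeed, this set is convex and contains both cubes, and the decomposition $y=y^+-y^-$ writes each of its points as a convex combination of points of the cubes. Its part in an orthant with $j\ge1$ positive coordinates has volume

$$h^j\int_0^1 jt^{j-1}(1-t)^{k-j}\,dt=h^j\Big/\binom kj .$$

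There are $\binom kj$ such orthants, and the negative orthant contributes $1$. ∎

In particular, every set between $Q$ and $K_S$ fills at least a fraction $1-h$ of its convex hull, whatever the value of $k$.

We now show that Example 2.1 is essentially the worst case. Let $\nu(x)$ be the number of coordinates of $x$ outside $[-1,1]$, and put

$$D_k=\{x\in\mathbb R^n:\ \nu(x)<k,\ \|x\|_\infty\le1+k\}.$$

Then

$$\frac{\mu(D_k)}{\mu(Q)}=\sum_{j<k}\binom nj k^j\le e^kn^{k-1}. \tag{2.2}$$

**Theorem 2.1** *There is a function $\kappa:(0,1)\to(0,\infty)$, with*

$$\lim_{r\to1}\ \kappa(r)\ln\frac1{1-r}=1, \tag{2.3}$$

*for which the following holds in every dimension. Let $0<\eta<1$ and $k=\lceil\kappa(r)\ln(4/\eta)\rceil$. Every convex body $K\supset Q$ with $\mu(K)\le\mu(Q)/r$ satisfies*

$$\mu(K\setminus D_k)\le\eta\,\mu(Q).$$

*Proof* Rescale so that $Q$ has side $1$, and put $M=1/r$. For each of the $2n$ facets $a$ of $Q$, let $o_a(x)$ be the signed distance of $x$ beyond the hyperplane of $a$. Then $\nu(x)$ counts the positive $o_a(x)$, and $D_k$ is given by $\nu<k$ and $\max_a o_a\le k/2$. Put

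$$m_a=\mu(K\cap\{o_a>0\}),\qquad s=s(K)=\sum_a m_a=\int_K\nu\,d\mu .$$

If $m_a=0$, no point of $K$ lies beyond $a$, and we omit this facet.

*Step 1: the tail beyond one facet.* The function $G(t)=\mu(K\cap\{o_a>t\})$ is log-concave by Prékopa's theorem [15]. The section $K\cap\{o_a=0\}$ contains the facet, so $-G'(0)\ge1$. The tangent to $\ln G$ at $0$ gives

$$G(t)\le m_ae^{-t/m_a}\qquad(t\ge0). \tag{2.4}$$

*Step 2: large values of $\nu$.* Let $w(x)=\sum_a o_a(x)^+/m_a$. Integrating (2.4) gives $\int_Kw\,d\mu\le s$. Hence the integral of $\nu$ over $K\cap\{w>4\nu\}$ is at most $s/4$.

Fix $j$ facets, no two of them opposite. The points that lie beyond exactly these facets and satisfy $w\le4j$ have volume $(4j)^j\prod m_a/j!$, the product being over the chosen facets. The sum of these products over all choices is at most $s^j/j!$. Therefore

$$\mu(K\cap\{\nu=j,\ w\le4j\})\le\frac{(4js)^j}{(j!)^2}\le\Big(\frac{30s}{j}\Big)^j .$$

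For every integer $\ell\ge1$ it follows that

$$\int_{K\cap\{\nu\ge \ell\}}\nu\,d\mu\le\frac s4+\sum_{j\ge \ell}j\Big(\frac{30s}j\Big)^j. \tag{2.5}$$

*Step 3: a bound on $s$ that does not depend on $n$.* The bodies $K_\lambda=(1-\lambda)Q+\lambda K$ increase from $Q$ to $K$ as $\lambda$ runs over $[0,1]$. The function $s(K_\lambda)$ is continuous, so it takes every value in $[0,s(K)]$. Inequality (2.5) applies to each of these bodies.

Suppose that $s(K_\lambda)=s'\ge8$. By (2.5), the points with $\nu>60s'$ contribute at most $s'/4+2\le s'/2$ to $\int_{K_\lambda}\nu\,d\mu$. The points with $\nu\le s'/(4M)$ contribute at most $s'/4$. The remaining points contribute at least $s'/4$, and so

$$\mu\big(K\cap\{s'/(4M)<\nu\le60s'\}\big)\ge\frac1{240}.$$

For $s'=8(240M)^i$, $i=0,1,\dots$, these ranges of $\nu$ are disjoint. Since $\mu(K)\le M$, at most $240M$ of these values of $s'$ can occur. Thus

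$$s(K)\le8(240M)^{240M}. \tag{2.6}$$

A sharper bound holds when $\epsilon=M-1\le10^{-4}$. If $s'=s(K_\lambda)\le1/3600$, then (2.5) with $\ell=2$ gives

$$s'\le\epsilon+\frac{s'}4+900s'^2\le\epsilon+\frac{s'}2 .$$

So $s(K_\lambda)$ never lies in the nonempty interval $(2\epsilon,1/3600]$. By continuity,

$$s(K)\le2\epsilon. \tag{2.7}$$

*Step 4: conclusion.* Let $s^*\ge s(K)$, and let $L>0$ satisfy $eLs^*/k\le1/2$. By (2.4), the points of $K$ with $o_a>Lm_a$ for some $a$ have volume at most $s^*e^{-L}$.

The other points satisfy $o_a\le Ls^*\le k/2$ for every $a$. Those among them with $\nu=j\ge k$ have volume at most $(Ls^*)^j/j!\le(eLs^*/k)^j$. Hence

$$\mu(K\setminus D_k)\le s^*e^{-L}+2(eLs^*/k)^k. \tag{2.8}$$

If $\epsilon>10^{-4}$, let $s^*$ be the bound in (2.6), and take

$$L=\ln(4s^*/\eta),\qquad \kappa(r)=2es^*(1+\ln s^*).$$

Then $eLs^*/k\le1/2$ and $2^{-k}\le\eta/4$.

If $\epsilon\le10^{-4}$, take

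$$s^*=2\epsilon,\qquad L=\ln(4/\eta),\qquad \theta=6\epsilon\ln(1/\epsilon),\qquad \kappa(r)=1/\ln(1/\theta).$$

Then $eLs^*/k\le2e\epsilon\ln(1/\theta)\le\theta\le1/2$ and $\theta^k\le\eta/4$.

In both cases the right side of (2.8) is at most $\eta$. The second choice of $\kappa$ satisfies (2.3). ∎

## 3 Lower bounds for random global search

All the lower bounds use the following standard argument.

**Lemma 3.1** *Let $U_S$ be pairwise disjoint sets, indexed by the $k$-element subsets of $\{1,\dots,n\}$, and let $f_S=f_0$ outside $U_S$. Suppose that an algorithm makes at most $T$ evaluations and returns $N$ points. If, on each $f_S$, it returns a point of $U_S$ with probability at least $p$, then $T+N\ge p\binom nk$.*

*Proof* Fix the random choices and run the algorithm on $f_0$, allowing it $T$ evaluations. Its queries and outputs meet at most $T+N$ of the sets $U_S$. For every other $S$, the run on $f_S$ is identical and returns no point of $U_S$. So the algorithm succeeds for at most $T+N$ sets $S$. Now take expectations. ∎

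Let $V_j=\mu(H_{f(x_j)})/\mu(X)$ for the PAS iterates. Without plateaus, $V_j$ is a product of $j$ independent uniform variables on $[0,1]$. Plateaus can only decrease the conditional mean of each factor. Thus

$$\mathbb E\,V_j\le2^{-j}. \tag{3.1}$$

**Theorem 3.1** *Let $0<r<1$, $1\le k<n$ and $N\ge6n$, and suppose that*

$$rN(1-r)^k\ge12. \tag{3.2}$$

*Every algorithm that implements $N$ iterations of PAS with accuracy $1/4$ on $\mathcal W_n(r)$, and hence every such algorithm on $\mathcal F_n(r,1)$, has cost*

$$T\ge\frac13\binom nk-N .$$

*Proof* Take $h=1-r$ in Example 2.1. Let $p_S$ be the Minkowski functional of $K_S$, and define

$$u_S(x)=\Big(\min_{i\in S}x_i-\max_{i\notin S}|x_i|\Big)^+,\qquad f_S(x)=\max\big\{p_S(x),\ \|x\|_\infty-2k\,u_S(x)\big\}.$$

On the cone $U_S=\{u_S>0\}$, the set $S$ indexes the $k$ strictly largest coordinates. These cones are therefore pairwise disjoint. Since $p_S\le\|\cdot\|_\infty$, the function $f_S$ equals $f_0=\|\cdot\|_\infty$ outside $U_S$.

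The function $f_S$ is continuous, positively homogeneous, and positive away from the origin. In particular it has no plateaus. For $0<c\le3$,

$$\operatorname{int}(cQ)\subset H_c\subset cK_S,$$

while $H_c=X$ for $c>3$. Lemma 2.1 gives $\mu(K_S)\le\mu(Q)/r$, so $f_S\in\mathcal W_n(r)$.

Consider the open box

$$B'_S=(1+h/k,\ 1+2h)^S\times(-1,1)^{S^c}.$$

On it we have $u_S>h/k$, $\|x\|_\infty<1+2h$ and $p_S<1$. Hence $B'_S\subset H_1\cap U_S$. Its volume is

$$h^k\Big(1-\frac1{2k}\Big)^k\mu(Q)\ge\tfrac12h^k\mu(Q).$$

For $0<c\le1$ we have $H_c=cH_1$. A uniform point of such a level set therefore lies in $U_S$ with probability at least $rh^k/2$.

Let $j=\lceil N/2\rceil\ge3n$. If $f_S(x_j)>1$, then $V_j\ge3^{-n}$. By (3.1) and Markov's inequality, this has probability at most $(3/8)^n\le9/64$.

Otherwise at least $N/3$ iterations remain, and each lies in $U_S$ with conditional probability at least $rh^k/2$. By (3.2), they all miss $U_S$ with probability at most $e^{-2}$.

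So PAS visits $U_S$ with probability greater than $0.7$. An implementation with accuracy $1/4$ visits it with probability greater than $1/3$, and Lemma 3.1 applies. ∎

For fixed $r$ and $N=6n$, the largest $k$ allowed by (3.2) is $\ln n/\ln\frac1{1-r}+O(1)$. The inequality $\binom nk\ge(n/k)^k$ then gives (1.3).

The functions just used are easy to minimize; what is hard is the law of the PAS iterates. The next theorem concerns minimization itself.

**Theorem 3.2** *Let $0<r<1$ and $1\le k<n$. Assume one of the following:*

*(a) $J\ge3(1-r)^{-k}$;*

*(b) $J\ge1$ and $r\le1/(2k+2)$.*

*Suppose that an algorithm makes at most $T$ evaluations and, for every $f\in\mathcal F_n(r,J)$ with values in $[0,4]$, returns a point with $f(x)<c^*+1$ with probability at least $1/2$. Then*

$$T\ge\frac12\binom nk-1 .$$

*This remains true if $f$ is known to be the minimum of two convex piecewise linear functions with Lipschitz constants $O(n/(1-r))$.*

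*Proof* In Example 2.1 take $h=1-r$ in case (a) and $h=1$ in case (b). Let $\rho_S$ be the Minkowski functional of $B_S$ about its center. Put $\lambda=1-1/(2n)$ and

$$g_S=\max\{\rho_S/\lambda,\ 1+8n(\rho_S-\lambda)\}.$$

This function is convex, and $g_S\ge5$ outside $U_S=\operatorname{int}B_S$. Moreover,

$$\mu(\{g_S<1\})=\lambda^n\mu(B_S)\ge\tfrac12h^k\mu(Q). \tag{3.3}$$

Define $f_S=\min\{f_0,g_S\}$, where

$$f_0(x)=\begin{cases}\max\{1,\|x\|_\infty\}&\text{in case (a)},\\ 1+\|x\|_\infty&\text{in case (b)}.\end{cases}$$

Since $1\le f_0\le4$ on $X$, we have $f_S=f_0$ outside $U_S$. The minimum of $f_S$ is $0$, and every point with $f_S<1$ lies in $U_S$. By Lemma 3.1, it remains to show that $f_S\in\mathcal F_n(r,J)$. For $c\le1$, the set $H_c$ is a box or is empty, so $R(f_S,c)=1$.

In case (a), $\operatorname{int}(cQ)\subset H_c\subset cK_S$ for $1<c\le3$, and $H_c=X$ for $c>3$. Lemma 2.1 gives $R(f_S,c)\ge r$. The only plateau is $Q$, at level $1$. By (3.3), the ratio in (2.1) at that level is at most $1+2h^{-k}\le J$.

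In case (b) there are no plateaus, and $\mu(K_S)=(k+1)\mu(Q)$. For $1<c\le2$ we have $\{g_S<1\}\subset H_c\subset K_S$, so (3.3) gives $R(f_S,c)\ge1/(2k+2)$. For $2<c\le4$ we have

$$\operatorname{int}((c-1)Q)\subset H_c\subset(c-1)K_S,$$

so $R(f_S,c)\ge1/(k+1)$. For $c>4$, $H_c=X$. ∎

**Remark 3.1** By (3.1) and (3.3), PAS solves these instances with high probability in $O(n+\ln J)$ iterations. For fixed $r$ and $J=n$, part (a) gives the bound (1.3). In fact it gives a superpolynomial bound whenever $J\to\infty$ with $n$, however slowly. Part (b) shows that, even without plateaus, the exponent of $n$ must be at least $\lfloor1/(2r)\rfloor-1$.

**Remark 3.2** Under a standard complexity assumption, part (a) persists when a program for $f$ is given. Fix a rational $r$ and let $J=n$. A suitable $n=2^{O(\sqrt m)}$ allows the assignments of $m$ Boolean variables to be encoded as $k$-element sets.

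Given a Boolean circuit with one satisfying assignment $S$, we can evaluate $f_S(x)$ without knowing $S$. We test whether $S'=\{i:x_i>1\}$ encodes a satisfying assignment, and return $f_{S'}(x)$ if it does and $f_0(x)$ otherwise. Any point with $f_S<1$ reveals $S$.

The isolation procedure of Valiant and Vazirani [20] makes a satisfiable circuit uniquely satisfiable with probability $\Omega(1/m)$ and adds no inputs. A polynomial-time minimization algorithm would therefore solve satisfiability in randomized time $2^{O(\sqrt m)}$ times a polynomial in the circuit size. This contradicts the randomized exponential time hypothesis [8].

## 4 Implementations of pure adaptive search

Theorem 2.1 supplies one sampling distribution that serves for all objectives with a cubical well.

**Algorithm 4.1** PAS for a cubical well

s0. Given $r$, $N$ and $\delta$, put $\eta=\delta/(2N)$, $k=\lceil\kappa(r)\ln(4/\eta)\rceil$ and $T_0=\lceil e^kn^{k-1}\ln(1/\eta)\rceil$. Draw $x_1$ uniformly from $X$ and set $j=1$.

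s1. If $j=N$, stop. Otherwise put $c=f(x_j)$.

s2. Draw independent uniform points from $cD_k$ until one lies in $H_c$, and call it $x_{j+1}$. Abort if $T_0$ draws fail.

s3. Increase $j$ by one and go to s1.

An aborted run returns arbitrary points. To sample from $D_k$, choose the number $i<k$ of outside coordinates with weight $\binom nik^i$, then choose those coordinates uniformly, and then choose the value of each coordinate uniformly in its range.

**Theorem 4.1** *For $r,\delta\in(0,1)$, Algorithm 4.1 implements $N$ iterations of PAS on $\mathcal W_n(r)$ with accuracy $\delta$ and cost $NT_0$.*

*Proof* Definition 2.2 implies that $0<f\le3$ almost everywhere. For $0<c\le3$, apply Theorem 2.1 to $K=c^{-1}\operatorname{clco}H_c$. This gives

$$\mu(H_c\setminus cD_k)\le\eta\,\mu(cQ)\le\eta\,\mu(H_c).$$

An accepted point is uniform on $H_c\cap cD_k$, so its law is within $\eta$ of the uniform law on $H_c$.

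Each draw succeeds with probability at least $\mu(Q)/\mu(D_k)$. By (2.2), step s2 aborts with probability at most $\eta$. Coupling the algorithm with PAS one iteration at a time gives total error at most $2N\eta=\delta$. ∎

For general objectives we use a sampler designed for convex bodies. If $1-r$ is small enough, it is unlikely ever to meet the missing part of the hull. We need two known facts about a convex body $K$ with uniform law $\pi$.

(F1) [9] If $\pi$ has mean zero and identity covariance, then $K$ contains the centered unit ball and lies in the centered ball of radius $n+1$.

(F2) [10], following [7, 11]. Consider the chain that moves from $z\in K$ by drawing $y\sim\mathcal N(z,\sigma^2I)$, and then drawing the new point from $\mathcal N(y,\sigma^2I)$ conditioned on $K$. Its stationary law is $\pi$. If $K$ has diameter at most $d$, each step divides the relative entropy with respect to $\pi$ by at least $1+c_0\sigma^2/d^2$, where $c_0>0$ is absolute.

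**Algorithm 4.2** PAS for a robust constant close to one

s0. Fix an integer $\Lambda$. Draw a list of $\Lambda^9$ independent uniform points of $X$ and set $j=1$.

s1. Let $x_j$ be the first point of the list. If $j=N$, stop. Otherwise keep the points of the list that lie in $H=H_{f(x_j)}$. Abort if fewer than $\Lambda^6+1$ remain.

s2. Let $\Sigma$ be the sample covariance of the first $\Lambda^6$ of these points, and let $z$ be the next point. Put $\Gamma=\Sigma/(2n\Lambda)^2$.

s3. Repeat the following $\Lambda^{16}$ times: draw $y\sim\mathcal N(z,\Gamma)$, draw trial points from $\mathcal N(y,\Gamma)$ until one lies in $H$, and replace $z$ by it. Abort if more than $\Lambda^{17}$ trials are needed in all. Form a new list from every $\Lambda^7$-th value of $z$, increase $j$ by one, and go to s1.

**Theorem 4.2** *There is an absolute constant $C_0$ with the following property. Let $0<\delta<1$ and $\Lambda=\lceil C_0nNJ/\delta\rceil$. If $1-r\le\Lambda^{-17}$, then Algorithm 4.2 implements $N$ iterations of PAS on $\mathcal F_n(r,J)$ with accuracy $\delta$ and cost $\Lambda^{18}$.*

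The exponents have not been optimized.

*Proof* The cost is at most $\Lambda^9+N\Lambda^{17}\le\Lambda^{18}$.

Suppose that, given $x_1,\dots,x_{j-1}$, the current list is an independent uniform sample of the previous level set $H'$, where $H'=X$ if $j=1$. Then $x_j$ is an exact PAS iterate. We show that the next list is an independent uniform sample of $H$, up to an error $O(1/\Lambda)$ in its joint law with $x_1,\dots,x_j$. These errors add over the iterations, which proves the theorem when $C_0$ is large.

*Enough points remain.* The ratio $\mu(\{f\le f(x_j)\})/\mu(H')$ is at most $b$ with probability at most $b$. By (2.1), we therefore have $\mu(H)/\mu(H')\ge\Lambda^{-2}$, except with probability at most $J/\Lambda^2$. In that case Chebyshev's inequality shows that s1 aborts with probability $O(1/\Lambda)$.

Given $x_j$ and their number, the remaining points are independent and uniform on $H$. Let $K=\operatorname{clco}H$. At a cost $(\Lambda^6+1)(1-r)$ in total variation, we may take the points used in s2 to be independent and uniform on $K$.

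*The hull is rounded.* By (F1) and Chebyshev's inequality, $\Sigma$ lies between one half and twice the covariance of $K$, except with probability $O(n^4/\Lambda^6)$. Condition on such a $\Sigma$, and take coordinates in which $\Sigma=I$ and the centroid of $K$ is $0$. Then $K$ contains the centered ball of radius $1/2$ and lies in the centered ball of radius $3n$. Also $\Gamma=\sigma^2I$, with $\sigma=1/(2n\Lambda)$.

*The missing volume is not met.* Run s3 with $K$ in place of $H$ and without the limit on trials. The resulting chain $z_0,z_1,\dots$ is the stationary chain of (F2). Using the same draws, the two runs agree as long as every $z_i$ lies in $H$ and the limit is not reached. The first condition fails with probability $O(\Lambda^{16}(1-r))=O(1/\Lambda)$.

*The limit is not reached.* Let $q(y)$ be the probability that $\mathcal N(y,\sigma^2I)$ assigns to $K$. In each step $y$ has density $q(y)/\mu(K)$, and the number of trials has conditional mean $1/q(y)$. The expected number of trials, counted only on the event $y\in(1+1/n)K$, is therefore $(1+1/n)^n\le e$.

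This event fails only if a standard Gaussian vector has norm greater than $\Lambda$, which has probability at most $e^{-\Lambda^2/8}$. A union bound and Markov's inequality show that more than $\Lambda^{17}$ trials are needed with probability $O(1/\Lambda)$.

*The recorded points are almost independent.* The mutual information of the first step satisfies

$$I(z_0;z_1)\le I(z_0;y)\le\frac{(3n)^2}{2\sigma^2}\le\Lambda^6 .$$

Apply (F2) conditionally on $z_0$. Since $\sigma^2/n^2\ge\Lambda^{-6}$, we obtain $I(z_0;z_{\Lambda^7})\le\Lambda^6e^{-c_1\Lambda}$ for an absolute $c_1>0$.

By stationarity and the chain rule, the recorded list has relative entropy at most $\Lambda^{15}e^{-c_1\Lambda}$ with respect to an independent uniform sample of $K$. Pinsker's inequality makes the total variation distance $O(1/\Lambda)$. Replacing $K$ by $H$ adds at most $\Lambda^9(1-r)$. ∎

We can now compare the bounds. Let $T_n(r)$ and $T_n^{\mathcal W}(r)$ be the least costs of implementing $6n$ iterations of PAS with accuracy $1/4$ on $\mathcal F_n(r,1)$ and on $\mathcal W_n(r)$, respectively. Clearly $T_n(r)\ge T^{\mathcal W}_n(r)$.

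**Corollary 4.1**

*(i) For every fixed $r\in(0,1)$,*

$$\frac1{\ln\frac1{1-r}}\le\liminf_{n\to\infty}\frac{\ln T_n^{\mathcal W}(r)}{\ln^2n}\le\limsup_{n\to\infty}\frac{\ln T_n^{\mathcal W}(r)}{\ln^2n}\le\kappa(r).$$

*The ratio of the two outer terms tends to $1$ as $r\to1$.*

*(ii) Let $1/2\le r_n<1$. Then $T_n^{\mathcal W}(r_n)$ is bounded by a polynomial in $n$ if and only if there is $\gamma>0$ with $1-r_n\le n^{-\gamma}$ for all large $n$.*

*(iii) The condition in (ii) is necessary for $T_n(r_n)$ to be polynomially bounded. It is sufficient if $\gamma\ge35$.*

*Proof* Part (i) follows from Theorems 3.1 and 4.1 and from (2.3).

If the condition in (ii) fails, then $\ln\frac1{1-r_n}=o(\ln n)$ along a subsequence. For each fixed $k$, (3.2) then holds for all large $n$ in that subsequence, so neither cost is polynomially bounded. If the condition holds, then (2.3) shows that the integer $k$ in Algorithm 4.1 stays bounded, and the cost of that algorithm is polynomial.

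For the last assertion, apply Theorem 4.2 with $N=6n$, $J=1$ and $\delta=1/4$, so that $\Lambda=O(n^2)$. ∎

## 5 Conclusions

In high dimension, filling 99 percent of the convex hull is not a substitute for convexity. For every fixed robust constant below one, implementing PAS takes $n^{\Omega(\ln n)}$ evaluations. So does approximate minimization when plateaus of ratio $n$ are allowed. On objectives with a cubical well, this is the exact order of the cost of PAS, and that cost is polynomial precisely when $1-r$ is polynomially small.

Two questions are left open. The first is whether the general upper bound extends to $1-r\le n^{-\gamma}$ for every $\gamma>0$. The second is whether objectives without plateaus can be minimized at polynomial cost for each fixed $r$. By Theorem 3.1, such a method could not work by reproducing PAS. A natural first step toward both questions is an analogue of Theorem 2.1 with the cube replaced by an arbitrary convex body.
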